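\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\T}{\mcl{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Ea}{E_{\mathrm{a}}}
\newcommand{\Eag}{E_{\mathrm{ag}}}
\newcommand{\Ergv}{E_{\mathrm{rgv}}}

\begin{document}

\title{Random Codes from Algebraic Curves\\ for Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a joint source-channel ensemble for discrete memoryless sources and channels. Its codewords obey the random Gilbert-Varshamov distance constraints of Moeini and Guill\'en i F\`abregas, together with a further constraint obtained from algebraic curves. For every type-dependent decoding metric, the resulting error exponent is at least theirs. On equidistant channels with at least $76$ inputs and a large enough finite Bhattacharyya distance, it strictly exceeds their optimized exponent, and hence both exponents of Csisz\'ar, on a source-dependent interval of transmission rates. On $q$-ary erasure channels, with $q$ the square of a prime, it is within $(\rho-1)\log q/(\sqrt q-1)$ of the sphere-packing bound whenever the optimal parameter $\rho$ of that bound exceeds one.
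\end{abstract}

\section{Introduction}
A discrete memoryless source emits a message $\bs v\in\mcl V^k$ with probability $P^k(\bs v)=\prod_s P_V(v_s)$, where $2\le|\mcl V|<\infty$ and $P_V$ has full support. The message is sent through $n$ uses of a discrete memoryless channel $W$ with finite alphabets $\mcl X$ and $\mcl Y$. In joint source-channel coding (JSCC), each message has a codeword $\bs x_{\bs v}\in\mcl X^n$, and the decoder must recover $\bs v$ from the output $\bs y$. We fix a transmission rate $t>0$ and put $k=\lfloor tn\rfloor$. We call $E$ \emph{achievable} if there are codes of all lengths $n$ with error probability
\begin{align}
p_e\le e^{-nE+o(n)}.
\end{align}

For channel coding, Csisz\'ar and K\"orner \cite{ck81} obtained the random-coding and expurgated exponents from a single code. Somekh-Baruch \emph{et al.} \cite{ssg} did so with the random Gilbert-Varshamov (RGV) ensemble. For JSCC, the random-coding exponents are due to Gallager \cite[Prob.~5.16]{gallager} and Csisz\'ar \cite{cs80}, and the expurgated exponents to Csisz\'ar \cite{cs82}; see also \cite{zac,mg25}. Moeini and Guill\'en i F\`abregas \cite{mg} extended the RGV ensemble to JSCC and proved a bound that contains both of Csisz\'ar's.

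Over large alphabets, linear codes from algebraic curves exceed the Gilbert-Varshamov distance \cite{tvz}. Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{ktv} used them to beat the expurgated exponent of large symmetric channels with equiprobable messages. Theirs is the earlier result closest to ours. Placing such a code after a source code gives up the advantage of joint coding. Assigning nested linear codes to the source types also has a drawback: the algebraic distance guaranteed between two classes is only that of the larger code.

In this paper we build a nonlinear ensemble in which the distance between two classes is the \emph{average} of their designed algebraic distances. Pairs of codewords remain independent up to a polynomial factor, and all RGV constraints are kept. Theorem~\ref{thm:main} is therefore \cite[Th.~1]{mg} with one more constraint in the minimization. We then derive a single-letter exponent, give conditions for a strict gain, and compare with the sphere-packing bound on erasure channels. Our examples of a strict gain have at least $46$ inputs, and we claim none for small alphabets.

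Several ingredients are borrowed. Elkies \cite{elkies} built codes from rational functions, observed that functions of degrees $h$ and $h'$ agree in at most $h+h'$ points, and counted codewords by class group averages and character sums. Packings from divisor classes with congruence conditions appear in \cite{rt90,xl}, and the prefix distance used below appears in \cite{rt97}. Averaging over a prime modulus goes back to Goppa \cite{goppa}.

\subsection{Notation}
Vectors are in boldface and logarithms are natural. We write $f_n\,\dot\le\,g_n$ when $f_n\le e^{o(n)}g_n$, and $|a|^+=\max(a,0)$. The type class of $Q$ is $\T^n(Q)$, and $I(\Lambda)$ is the mutual information of a joint distribution $\Lambda$. The source types are $P_1,\dots,P_{N_k}$. We put $M_i=|\T^k(P_i)|$ and $R_i=tH(P_i)$, so that $e^{nR_i}\,\dot\le\,M_i\le e^{nR_i}$. Standard estimates for types \cite[Ch.~2]{ck} are used freely.

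\subsection{Preliminaries}
Let $d_W(x,\bar x)=-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$, and define
\begin{align}
F(R)&=\min_{P:\,tH(P)\ge R}tD(P\|P_V),\qquad 0\le R\le t\log|\mcl V|,\\
\Es(\rho)&=(1+\rho)\log\sum_vP_V(v)^{1/(1+\rho)},\\
\Ex(\rho,Q)&=-\rho\log\sum_{x,\bar x}Q(x)Q(\bar x)e^{-d_W(x,\bar x)/\rho}.
\end{align}
The function $F$ is continuous and convex, and $P^k(\T^k(P_i))\,\dot\le\,e^{-nF(R_i)}$. The function $\Es$ is convex, and $\Ex$ is concave in $\rho>0$. Primes on them denote derivatives in $\rho$. For $\rho\ge0$,
\begin{align}\label{eq:source}
F(R)\ge\rho R-t\Es(\rho),\qquad\text{with equality at }R=t\Es'(\rho).
\end{align}

We next recall the result to be improved. Assign an $n$-type $Q_i$ on $\mcl X$ and a threshold $\Delta_i$ to each source type. Let $d$ be a symmetric real function of two words that depends only on their joint type. Let $\beta_{ij}$ be the probability that independent uniform words from $\T^n(Q_i)$ and $\T^n(Q_j)$ have $d\le\Delta_j$. The hypothesis of \cite{mg} is that, for some $\delta>0$,
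\begin{align}\label{eq:cond}
\sum_{j=1}^{N_k}M_j\beta_{ij}\le\zeta_ne^{-n\delta}\quad\text{for all }i,\qquad \zeta_n=N_k(n+1)^{|\mcl X|^2+|\mcl X|}.
\end{align}
The decoder maximizes a metric $\psi(i,P_{XY})$, where $i$ indexes the type of the message and $P_{XY}$ is the joint type of its codeword with $\bs y$. Ties count as errors. Put
\begin{align}
\Gamma_{ij}&=\big\{P_{X\bar XY}:P_X=Q_i,\ P_{\bar X}=Q_j,\ d(P_{X\bar X})\ge\max(\Delta_i,\Delta_j),\ \psi(i,P_{XY})\le\psi(j,P_{\bar XY})\big\},\\
\Phi_{ij}(P)&=F(R_i)+D(P_{XY}\|Q_i\times W)+\big|I_P(\bar X;X,Y)-R_j\big|^+ .
\end{align}
By \cite[Th.~1]{mg}, the RGV ensemble satisfies
\begin{align}\label{eq:rgv}
\bar p_e\,\dot\le\,\sum_{i,j}e^{-n\Ergv^{(ij)}},\qquad \Ergv^{(ij)}=\inf_{P\in\Gamma_{ij}}\Phi_{ij}(P).
\end{align}
Let $\Ergv^\star$ be the supremum of $\limsup_n\min_{i,j}\Ergv^{(ij)}$ over all metrics and all parameters satisfying \eqref{eq:cond}. It is shown in \cite{mg} that $\Ergv^\star$ is at least as large as Csisz\'ar's random-coding and expurgated exponents.

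Finally, we need three facts about function fields. Fix a prime $p$, and set $q=p^2$ and $\gamma=1/(p-1)$.
\begin{itemize}
\item[(F1)] For every large $n$ there is a function field $K$ with full constant field $\Fq$, genus $g=\gamma n+o(n)$, and at least $n$ places of degree one. Indeed, for a prime $L\neq p$ the modular curve $X_0(L)$ has genus $L/12+O(1)$ and at least $(p-1)(L+1)/12$ points over $\Fq$ \cite{tvz}. Take the least prime $L\ge12\gamma n$. These curves are asymptotically optimal, so by \cite[Eqs.~(29), (36)]{elkies} their class numbers satisfy
\begin{align}\label{eq:class}
\mathrm{cl}(K)=q^{g}\Big(\frac q{q-1}\Big)^ne^{o(n)}.
\end{align}
\item[(F2)] Let $\fn=\sum e_\fp\fp$ be a nonzero effective divisor. The ray class group $C(\fn)$ consists of the degree-zero divisors prime to $\fn$, modulo the divisors of functions $f\equiv1\bmod\fn$. Its order is \cite{nx}
\begin{align}
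|C(\fn)|=\frac{\mathrm{cl}(K)}{q-1}\prod_{\fp:\,e_\fp>0}(q^{\deg\fp}-1)\,q^{(e_\fp-1)\deg\fp}.
\end{align}
\item[(F3)] The number of places of degree $h$ is $\pi(h)=q^h/h+O((g+1)q^{h/2})$. Let $\chi$ be a nontrivial character of $C(\fn)$. Extend it to all divisors prime to $\fn$ by giving it the value $1$ on one such divisor of degree one. Then the sum of $\chi$ over the places of degree $h$ prime to $\fn$ is $O((g+\deg\fn)q^{h/2})$. The implied constants are absolute. These are the standard consequences of Weil's Riemann hypothesis for curves and their ray class $L$-functions \cite[Chs.~5, 9]{rosen}.
\end{itemize}

\section{Random Codebook Generation}
Fix an integer $r\ge1$ and any labeling $\varphi:\mcl X\to\Fq^r$. For $u,\bar u\in\Fq^r$, let $\ell(u,\bar u)$ be $r$ minus the length of their longest common prefix. For $r=1$ this is the Hamming distance. We write $\ell(x,\bar x)$ for $\ell(\varphi(x),\varphi(\bar x))$, and on sequences $\ell$ is the average over the $n$ coordinates. Define the designed distances
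\begin{align}\label{eq:theta}
\theta(Q,R)=\frac{H_Q(\varphi(X))-R}{\log q}-\gamma,\qquad\theta_i=\theta(Q_i,R_i).
\end{align}
Let $\mcl U_i$ be the image of $\T^n(Q_i)$ under $\varphi$. It is a type class, and all its elements have the same number of preimages in $\T^n(Q_i)$.

Take $K$ from (F1), with degree-one places $\fp_1,\dots,\fp_n$ and local parameters $z_1,\dots,z_n$. Let $\fm=(r+1)\sum_s\fp_s$. For a place $B$ of degree $n^2$, put $G=C(\fm+B)$. By (F2) and \eqref{eq:class},
\begin{align}\label{eq:G}
|C(\fm)|=q^{n(r+1+\gamma)+o(n)},\qquad |G|=(q^{n^2}-1)\,|C(\fm)|.
\end{align}
For $\bs u\in(\Fq^r)^n$, weak approximation gives $w_{\bs u}\in K^\times$ with
\begin{align}
w_{\bs u}\equiv1+u_{s,1}z_s+\dots+u_{s,r}z_s^r \pmod{\fp_s^{r+1}}\quad(1\le s\le n),\qquad w_{\bs u}\equiv1\pmod B.
\end{align}
The class $c(\bs u)\in G$ of the divisor of $w_{\bs u}$ does not depend on the choice of $w_{\bs u}$. Its image $c_0(\bs u)\in C(\fm)$ does not depend on $B$.

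A \emph{triple of degree $h$} is $(\bs u,A,A')$, where $A\ne A'$ are places of degree $h$. We call $\bs u$ its label. Let $h_i$ be the least integer with $q^{2h_i}|\mcl U_i|/|G|\ge e^{nR_i+\sqrt n}$. By \eqref{eq:theta} and \eqref{eq:G}, uniformly in $i$,
\begin{align}\label{eq:h}
2h_i=n^2+n(r+1-\theta_i)+o(n).
\end{align}
Hence $1<h_i<n^2$ for large $n$, and places of degree $h_i$ are prime to $\fm+B$. Put
\begin{align}
\Pi_i=\pi(h_i)(\pi(h_i)-1),\qquad\lambda_i=\Pi_i/|G|,\qquad\mu_i=\lambda_i|\mcl U_i|.
\end{align}
By (F3), for large $n$,
\begin{align}\label{eq:mu}
\Pi_i\ge n^{-4}q^{2h_i},\qquad\mu_i\ge n^{-4}e^{nR_i+\sqrt n}.
\end{align}

Order the source types so that $\Delta_1\ge\Delta_2\ge\cdots$. The codebook is drawn in four steps.
\begin{enumerate}
\item \emph{Pools.} Draw $B$ uniformly among the places of degree $n^2$, and then $Z$ uniformly from $G$. A triple \emph{survives} if $[A-A']=Z+c(\bs u)$ in $G$. The pool $\mcl S_i$ consists of the surviving triples of degree $h_i$ with label in $\mcl U_i$. The attempt fails if $|\mcl S_i|<\mu_i/2$ for some $i$.
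\item \emph{Candidates.} For $i=1,\dots,N_k$ in turn, list $2M_i$ candidates, independently given the pools. A candidate is a uniform triple from $\mcl S_i$, together with a word drawn uniformly from the preimages of its label in $\T^n(Q_i)$.
\item \emph{Deletion.} Delete a candidate of class $i$ if some earlier candidate, of class $j\le i$, has the same triple or a word at distance $d\le\Delta_j$ from its word. Earlier candidates count whether or not they were deleted. The attempt fails if some class $i$ retains fewer than $M_i$ candidates.
\item \emph{Assignment.} Independently for each $i$, map $\T^k(P_i)$ into the retained candidates of class $i$ by a uniformly random injection.
\end{enumerate}
After a failure, the procedure restarts from the first step.

\begin{lemma}\label{lem:pool}
There is a sequence $\eta_n\to0$ such that the following hold in the first step, for large $n$.
\begin{itemize}
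\item[(a)] The labels of two distinct surviving triples of degrees $h_i,h_j$ satisfy $\ell(\bs u,\bar{\bs u})\ge(\theta_i+\theta_j)/2-\eta_n$.
\item[(b)] The expected number of surviving triples of degree $h_i$ with a given label is $\lambda_i$. The expected number of ordered pairs of distinct surviving triples of degrees $h_i,h_j$ with given labels is at most $4n^2\lambda_i\lambda_j$.
\item[(c)] With probability $1-o(1)$, $|\mcl S_i|\ge\mu_i/2$ for all $i$ simultaneously.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:code}
Assume \eqref{eq:cond}, and let $n$ be large. An attempt succeeds with probability at least $1/2$. The codewords of distinct messages $\bs v\in\T^k(P_i)$ and $\bar{\bs v}\in\T^k(P_j)$ always satisfy
\begin{align}\label{eq:dist}
d(\bs X_{\bs v},\bs X_{\bar{\bs v}})>\max(\Delta_i,\Delta_j),\qquad \ell(\bs X_{\bs v},\bs X_{\bar{\bs v}})\ge\frac{\theta_i+\theta_j}2-\eta_n .
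\end{align}
Moreover, for all $\bs x\in\T^n(Q_i)$ and $\bar{\bs x}\in\T^n(Q_j)$,
\begin{align}\label{eq:law}
\PP[\bs X_{\bs v}=\bs x]\le\frac8{|\T^n(Q_i)|},\qquad
\PP[\bs X_{\bs v}=\bs x,\bs X_{\bar{\bs v}}=\bar{\bs x}]\le\frac{192\,n^2}{|\T^n(Q_i)|\,|\T^n(Q_j)|}.
\end{align}
\end{lemma}
All lemmas and Theorem~\ref{thm:main} are proved in Section~\ref{sec:proofs}.

\section{Achievable Error Exponents}

\begin{theorem}\label{thm:main}
Let $(d,\{Q_i\},\{\Delta_i\},\delta)$ satisfy \eqref{eq:cond}, and fix a prime $p$ and a labeling $\varphi$. For every type-dependent metric $\psi$, the average error probability of the ensemble satisfies
\begin{align}\label{eq:main}
\bar p_e\,\dot\le\,\sum_{i,j}e^{-n\Eag^{(ij)}},\qquad\Eag^{(ij)}=\inf_{P\in\Gamma'_{ij}}\Phi_{ij}(P),
\end{align}
where $\inf\emptyset=\infty$ and
\begin{align}\label{eq:gamma}
\Gamma'_{ij}=\Big\{P\in\Gamma_{ij}:\ \E_P[\ell(X,\bar X)]\ge\frac{\theta_i+\theta_j}2-\eta_n\Big\}.
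\end{align}
In particular, $\Eag^{(ij)}\ge\Ergv^{(ij)}$ for all $i,j$.
\end{theorem}

A constant labeling makes the new constraint void and returns \eqref{eq:rgv}. For every labeling, the ensemble attains each exponent derived from \eqref{eq:rgv} in \cite{mg}.

\subsection{Achieving a Single-Letter Exponent}
For a distribution $Q$ on $\mcl X$, define
\begin{align}\label{eq:primal}
\Eag(Q)=\min_{0\le R\le t\log|\mcl V|}\ \ \min_{\substack{\Lambda:\ \Lambda_X=\Lambda_{\bar X}=Q\\ I(\Lambda)\le R,\ \E_\Lambda[\ell]\ge\theta(Q,R)}}\big\{F(R)+\E_\Lambda[d_W]+I(\Lambda)-R\big\}.
\end{align}
Without the constraint on $\E_\Lambda[\ell]$, this is Csisz\'ar's single-class expurgated exponent. For $1\le\sigma\le\rho$, define
\begin{align}\label{eq:Ea}
\Ea(\rho,\sigma,Q)=(\rho-\sigma)\big(H_Q(\varphi(X))-\gamma\log q\big)-\sigma\log\sum_{x,\bar x}Q(x)Q(\bar x)\Big[e^{-d_W(x,\bar x)}q^{(\rho-\sigma)\ell(x,\bar x)}\Big]^{1/\sigma}.
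\end{align}
At $\sigma=\rho$ this equals $\Ex(\rho,Q)$.

\begin{theorem}\label{thm:single}
For every $Q$, $p$ and $\varphi$, every finite $E\le\Eag(Q)$ is achievable, and
\begin{align}\label{eq:dual}
\Eag(Q)\ge\sup_{1\le\sigma\le\rho}\big\{\Ea(\rho,\sigma,Q)-t\Es(\rho)\big\}.
\end{align}
\end{theorem}
\begin{proof}
Let all $Q_i$ equal one type $Q^{(n)}\to Q$. As in \cite{mg}, take $d=-I$ and $\Delta_i=-(R_i+\delta)$. Then $\beta_{ij}\le(n+1)^{|\mcl X|^2+|\mcl X|}e^{-n(R_j+\delta)}$, so \eqref{eq:cond} holds. Use the metric
\begin{align}
\psi(i,P)=\E_P[\log W(Y|X)]-R_i-F(R_i).
\end{align}
Let $P\in\Gamma'_{ij}$ have $\Phi_{ij}(P)<\infty$, so that both metric values are finite. Put $\Lambda=P_{X\bar X}$ and $R=(R_i+R_j)/2$. We drop the $|\cdot|^+$ in $\Phi_{ij}$, add the nonpositive quantity $\frac12[\psi(i,P_{XY})-\psi(j,P_{\bar XY})]$, and use the identity
\begin{align}\label{eq:chain}
D(P_{XY}\|Q_i\times W)+I_P(\bar X;Y|X)=\E_P\Big[\log\frac{P(Y|X,\bar X)}{W(Y|X)}\Big].
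\end{align}
This gives
\begin{align}
\Phi_{ij}(P)&\ge\frac{F(R_i)+F(R_j)}2+\E_P\bigg[\log\frac{P(Y|X,\bar X)}{\sqrt{W(Y|X)W(Y|\bar X)}}\bigg]+I(\Lambda)-R\\
&\ge F(R)+\E_\Lambda[d_W]+I(\Lambda)-R,
\end{align}
by the convexity of $F$ and the log-sum inequality. The constraint on $d$ gives $I(\Lambda)\le\min(R_i,R_j)+\delta\le R+\delta$. Since $\theta$ is affine in the rate, \eqref{eq:gamma} gives $\E_\Lambda[\ell]\ge\theta(Q^{(n)},R)-\eta_n$. This is the step that needs the average of $\theta_i$ and $\theta_j$.

The pairs $(R,\Lambda)$ lie in a compact set, the constraints are continuous, and the objective is lower semicontinuous. Letting $n\to\infty$ and then $\delta\to0$, the limit inferior of $\min_{i,j}\Eag^{(ij)}$ is therefore at least $\Eag(Q)$. A diagonal choice of $\delta$ gives achievability.

For \eqref{eq:dual}, take a feasible pair in \eqref{eq:primal}. Apply \eqref{eq:source}, and add the nonpositive terms $(\sigma-1)(I(\Lambda)-R)$ and $(\rho-\sigma)(\theta(Q,R)-\E_\Lambda[\ell])\log q$. The multiples of $R$ cancel, leaving the lower bound
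\begin{align}
-t\Es(\rho)+(\rho-\sigma)\big(H_Q(\varphi(X))-\gamma\log q\big)+\E_\Lambda\big[d_W-(\rho-\sigma)\ell\log q\big]+\sigma D(\Lambda\|Q\times Q).
\end{align}
Its minimum over all distributions $\Lambda$ is $\Ea(\rho,\sigma,Q)-t\Es(\rho)$.
\end{proof}

\subsection{Exceeding the Random Gilbert-Varshamov Exponent}
To establish a strict gain, we bound \eqref{eq:rgv} over all compositions, distances, thresholds and metrics at once.

\begin{lemma}\label{lem:ceiling}
If $d_W$ is finite, then for every $R\in(0,t\log|\mcl V|]$,
\begin{align}\label{eq:ceiling}
\Ergv^\star\le F(R)+\sup_{\rho>0}\Big\{\max_Q\Ex(\rho,Q)-\rho R\Big\}.
\end{align}
\end{lemma}

\begin{theorem}\label{thm:strict}
Let $d_W$ be finite, and suppose that one distribution $Q$ maximizes $\Ex(\rho,\cdot)$ for all $\rho>0$. Suppose that $\Ex'(\rho_0,Q)=t\Es'(\rho_0)=:R_0$ for some $\rho_0>1$. Then
\begin{align}\label{eq:gain}
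\Eag(Q)-\Ergv^\star\ge\max_{1\le\sigma\le\rho_0}\Ea(\rho_0,\sigma,Q)-\Ex(\rho_0,Q).
\end{align}
The right side is positive if the distribution $\Lambda_0(x,\bar x)\propto Q(x)Q(\bar x)e^{-d_W(x,\bar x)/\rho_0}$ has $\E_{\Lambda_0}[\ell]<\theta(Q,R_0)$.
\end{theorem}
\begin{proof}
Take $R=R_0$ in \eqref{eq:ceiling}. By concavity the supremum is attained at $\rho_0$, so \eqref{eq:source} gives $\Ergv^\star\le\Ex(\rho_0,Q)-t\Es(\rho_0)$. Together with \eqref{eq:dual}, this proves \eqref{eq:gain}. Differentiation gives $\Ex'(\rho_0,Q)=D(\Lambda_0\|Q\times Q)$, and then
\begin{align}
\frac{\partial}{\partial\sigma}\Ea(\rho_0,\sigma,Q)\Big|_{\sigma=\rho_0}=\big(\E_{\Lambda_0}[\ell]-\theta(Q,R_0)\big)\log q .
\end{align}
If this is negative, any $\sigma$ slightly below $\rho_0$ gives a positive gain.
\end{proof}

A channel is \emph{equidistant} if $d_W(x,\bar x)$ takes one value $d_0$ for all $x\ne\bar x$. The $m$-ary symmetric and erasure channels are examples.

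\begin{corollary}\label{cor:equi}
Let $W$ be equidistant with $m\le q$ inputs and $\log q<d_0<\infty$. Suppose that
\begin{align}
\kappa:=\log\Big(1+\frac{m-1}q\Big)-\frac{\log q}{\sqrt q-1}>0.
\end{align}
Let $Q$ be uniform, $r=1$ and $\varphi$ injective. For any source, put $\rho_0=d_0/\log q$ and $t_0=\Ex'(\rho_0,Q)/\Es'(\rho_0)$. Then
\begin{align}
\Eag(Q)\ge\Ergv^\star+(\rho_0-1)\kappa\qquad\text{at }t=t_0,
\end{align}
and $\Eag(Q)>\Ergv^\star$ for all $t$ in an open interval around $t_0$. A prime square $q\ge m$ with $\kappa>0$ exists for $46\le m\le49$ and for every $m\ge76$.
\end{corollary}
\begin{proof}
With $a=e^{-d_0/\rho}$, the sum in $\Ex(\rho,Q')$ is $a+(1-a)\sum_xQ'(x)^2$. Hence the uniform distribution is optimal for all $\rho>0$. Since $e^{-d_0}=q^{-\rho_0}$, the sums in $\Ex(\rho_0,Q)$ and $\Ea(\rho_0,1,Q)$ both equal $(1+(m-1)/q)/m$. Thus $\Ea(\rho_0,1,Q)-\Ex(\rho_0,Q)=(\rho_0-1)\kappa$, and \eqref{eq:gain} applies. The lower bound $\Ea(\rho_0,1,Q)-t\Es(\rho_0)$ is continuous in $t$, and so is the right side of \eqref{eq:ceiling} at $R=t\Es'(\rho_0)$. The strict inequality therefore persists near $t_0$.

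The condition $\kappa>0$ reads $(m-1)/q>q^\gamma-1$. It holds for $q=49$ when $m\ge46$, and for $q=121$ when $m\ge76$. For $m>121$, let $p$ be the least prime with $p^2\ge m$ and let $p_-$ be the preceding prime. Then $(m-1)/q\ge(p_-/p)^2$. For $13\le p\le31$ we have $(p_-/p)^2>0.58$ and $q^\gamma-1<0.54$. For $p\ge37$, Bertrand's postulate gives $(p_-/p)^2>1/4$, while $q^\gamma-1<0.23$.
\end{proof}

Applying \eqref{eq:rgv} to blocks of channel uses does not remove this gain. The matrix $[e^{-d_W(x,\bar x)/\rho}]$ of an equidistant channel is positive semidefinite with constant row sums, and so are its Kronecker powers. As in \cite{jelinek}, the uniform distribution remains optimal on blocks, and \eqref{eq:ceiling} is unchanged per channel use.

\subsection{Approaching the Sphere-Packing Exponent}
A \emph{layered erasure channel} has input alphabet $\Fq^r$ and reveals the first $J$ symbols of its input, where $J\in\{0,\dots,r\}$ is independent of the input. The case $r=1$ is the $q$-ary erasure channel. The channel is symmetric, with Gallager function $E_0(\rho)=-\log\E[q^{-\rho J}]$. If $\PP[J=0]>0$, Csisz\'ar's converse \cite{cs80}, in the dual form of \cite{zac}, states that no achievable exponent exceeds
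\begin{align}\label{eq:sp}
E_{\mathrm{sp}}^\star=\max_{\rho\ge0}\{E_0(\rho)-t\Es(\rho)\}.
\end{align}
Random coding attains $E_{\mathrm{sp}}^\star$ when a maximizer is at most one. We treat the remaining case.

\begin{theorem}\label{thm:erasure}
Consider a layered erasure channel with $q=p^2$ and $\PP[J=0]>0$. Suppose that \eqref{eq:sp} has a maximizer $\rho_{\mathrm{sp}}\ge1$. For $Q$ uniform and $\varphi$ the identity,
\begin{align}
E_{\mathrm{sp}}^\star-(\rho_{\mathrm{sp}}-1)\frac{\log q}{\sqrt q-1}\le\Eag(Q)\le E_{\mathrm{sp}}^\star .
\end{align}
\end{theorem}
\begin{proof}
Here $e^{-d_W(x,\bar x)}=\PP[J\le r-\ell(x,\bar x)]$. For independent uniform inputs, the common prefix length $T=r-\ell$ has $\PP[T\ge j]=q^{-j}$ for $0\le j\le r$. At $\sigma=1$, the sum in \eqref{eq:Ea} is therefore
\begin{align}
q^{(\rho-1)r}\,\E\big[\mathbf 1\{T\ge J\}q^{-(\rho-1)T}\big]\le q^{(\rho-1)r}\,\E[q^{-\rho J}].
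\end{align}
Hence $\Ea(\rho,1,Q)\ge E_0(\rho)-(\rho-1)\gamma\log q$. Apply Theorem~\ref{thm:single} at $\rho_{\mathrm{sp}}$, and the converse.
\end{proof}

To compare the two ensembles, fix a source and $\rho_0>1$. Take the $q$-ary erasure channel with $q\ge49$ and erasure probability $q^{-\rho_0}$, at the rate $t_0$ of Corollary~\ref{cor:equi}. For $\rho\ge\rho_0+1$ we have $E_0'(\rho)\le q^{-1}\log q<1$, whereas
\begin{align}
t_0\Es'(\rho)\ge\Ex'(\rho_0,Q)=\frac{q}{2q-1}\log q-\log\Big(2-\frac1q\Big)>1.
\end{align}
So $\rho_{\mathrm{sp}}\le\rho_0+1$. Also $E_0'(1)>\frac12\log q>\Ex'(\rho_0,Q)\ge t_0\Es'(1)$ for large $q$, so that $\rho_{\mathrm{sp}}\ge1$. As $q\to\infty$ along prime squares,
\begin{align}
E_{\mathrm{sp}}^\star-\Eag(Q)&\le\rho_0\gamma\log q\longrightarrow0,\\
E_{\mathrm{sp}}^\star-\Ergv^\star&\ge E_0(\rho_0)-\Ex(\rho_0,Q)\ge\rho_0\log\Big(2-\frac1q\Big)-\log2\longrightarrow(\rho_0-1)\log2 .
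\end{align}
On this family the gap between the new exponent and the converse vanishes, while the gap left by \eqref{eq:rgv} does not.

The table gives two examples, in nats, for $P_V=(1/28,27/28)$ and the $m$-ary erasure channel with erasure probability $\epsilon$.
\begin{center}
\begin{tabular}{cccc|cccc}
$m$&$q$&$\epsilon$&$t$&Separate coding&$\Ergv^\star$&$\Eag(Q)$&Converse\\\hline
$256$&$17^2$&$10^{-5}$&$4$&$\le5.07$&$\le6.61$&$\ge6.87$&$\le7.36$\\
$101^2$&$101^2$&$10^{-8}$&$7$&$\le8.05$&$\le11.27$&$\ge11.86$&$\le11.97$
\end{tabular}
\end{center}
The lower bounds are \eqref{eq:dual} at $(\rho,\sigma)=(2,1)$, with $Q$ and $\varphi$ as in Corollary~\ref{cor:equi} and $\Es(2)=\log(16/7)$. For the upper bounds, let $H_2$ and $D_2$ be the binary entropy and divergence. Take $R=tH_2(1/4)$, so that $F(R)=tD_2(1/4\|1/28)$. Then \eqref{eq:ceiling} equals $F(R)+\tau\log(1/\epsilon)$, where $\tau<1-1/m$ solves $\log m-H_2(\tau)-\tau\log(m-1)=R$. The converse is at most $F(R)+E_{\mathrm{sp}}(R)$, where $E_{\mathrm{sp}}(R)=D_2(1-R/\log m\,\|\,\epsilon)$. Separate coding has exponent $\sup_{R'}\min\{F(R'),E(R')\}$ \cite{cs80,zac}, where $E$ is the channel reliability function and $F=\infty$ beyond $t\log2$. This is at most $\max\{F(t\log2),E_{\mathrm{sp}}(t\log2)\}$, so that column covers every channel code, algebraic ones included.

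\section{Proofs}\label{sec:proofs}

\emph{Proof of Lemma~\ref{lem:pool}.}
(a) Let $(\bs u,A,A')$ and $(\bar{\bs u},\bar A,\bar A')$ be distinct surviving triples of degrees $h_i$ and $h_j$. Subtracting their defining equations gives $f\in K^\times$ with
\begin{align}\label{eq:f}
\operatorname{div}f=A-A'-\bar A+\bar A',\qquad f\equiv w_{\bs u}/w_{\bar{\bs u}}\pmod{\fm+B}.
\end{align}
If $f=1$, then $\bs u=\bar{\bs u}$ and $A+\bar A'=A'+\bar A$. Since $A\ne A'$, the triples would coincide. So $f-1$ is a nonzero function, and its pole divisor has degree at most $h_i+h_j$. It vanishes at $B$, and to order at least $r+1-\ell(u_s,\bar u_s)$ at $\fp_s$. Zeros and poles have the same total degree, so
\begin{align}
n^2+n\big(r+1-\ell(\bs u,\bar{\bs u})\big)\le h_i+h_j .
\end{align}
The claim follows from \eqref{eq:h}.

For (b) and (c), let $\fn$ be $\fm$ or $\fm+B$. For $a\in C(\fn)$, let $\nu_\fn(a)$ count the pairs of distinct places $(A,A')$ of degree $h_i$ with $[A-A']=a$. Since $g+\deg\fn=O(n^2)$, (F3) shows that every nontrivial character $\chi$ satisfies
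\begin{align}\label{eq:fourier}
\hat\nu_\fn(\chi):=\sum_a\nu_\fn(a)\chi(a)=\Big|\sum_{\deg A=h_i}\chi(A)\Big|^2-\pi(h_i)=O(n^4q^{h_i}).
\end{align}

(b) Each triple survives with probability $1/|G|$, which proves the first statement. By Fourier inversion, $\nu_\fm(a)=\Pi_i/|C(\fm)|+O(n^4q^{h_i})$. The main term is $q^{2h_i-O(n)}$, and $h_i\sim n^2/2$. Hence $\nu_\fm(a)\le2\Pi_i/|C(\fm)|$ for all $a$ when $n$ is large.

Fix the labels $\bs u,\bar{\bs u}$. Two triples can both survive only if
\begin{align}
[A-A']-[\bar A-\bar A']=c_0(\bs u)-c_0(\bar{\bs u})\quad\text{in }C(\fm).
\end{align}
This condition involves neither $B$ nor $Z$, and at most $2\Pi_i\Pi_j/|C(\fm)|$ quadruples of places satisfy it. Fix one for which the triples are distinct. The function $f$ in \eqref{eq:f} is determined by its divisor and by $f(\fp_1)=1$, so it does not depend on $B$. Joint survival requires $B$ to be a zero of $f-1\ne0$. Since $h_i+h_j<2n^2$, at most one place of degree $n^2$ qualifies. It is drawn with probability $1/\pi(n^2)\le2n^2q^{-n^2}$, and then at most one value of $Z$ works. By \eqref{eq:G}, the expected number of pairs is at most
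\begin{align}
\frac{2\Pi_i\Pi_j}{|C(\fm)|}\cdot\frac{2n^2}{q^{n^2}}\cdot\frac1{|G|}\le4n^2\lambda_i\lambda_j .
\end{align}

(c) Fix $B$. The map $c$ is injective. Indeed, if $c(\bs u)=c(\bar{\bs u})$, then $w_{\bs u}/w_{\bar{\bs u}}$ is congruent to a constant modulo $\fm+B$. Evaluation at $B$ shows that the constant is $1$, so $\bs u=\bar{\bs u}$. Now
$|\mcl S_i|=\sum_{\bs u\in\mcl U_i}\nu_{\fm+B}(Z+c(\bs u))$
has mean $\mu_i$. By Parseval's identity, injectivity, \eqref{eq:fourier} and \eqref{eq:mu},
\begin{align}
\operatorname{Var}|\mcl S_i|=\frac1{|G|^2}\sum_{\chi\ne1}|\hat\nu_{\fm+B}(\chi)|^2\,\Big|\sum_{\bs u\in\mcl U_i}\chi(c(\bs u))\Big|^2\le O(n^8q^{2h_i})\frac{|\mcl U_i|}{|G|}=O(n^{12})\,\mu_i .
\end{align}
Chebyshev's inequality and \eqref{eq:mu} give $\PP[|\mcl S_i|<\mu_i/2]=O(n^{16}e^{-\sqrt n})$. A union bound over the polynomially many types finishes the proof.\hfill$\square$

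\medskip
\emph{Proof of Lemma~\ref{lem:code}.}
Retained candidates have distinct triples, and $\Delta_j=\max(\Delta_i,\Delta_j)$ for $j\le i$. Thus \eqref{eq:dist} follows from the deletion rule and Lemma~\ref{lem:pool}(a).

Consider a single attempt, and let $\mcl E$ be the event that its first step succeeds. On $\mcl E$, a class-$i$ candidate picks a given triple of $\mcl S_i$ with probability at most $2/\mu_i$. It then picks a given preimage of the label with probability $|\mcl U_i|/|\T^n(Q_i)|$. Fix two positions in the list, of classes $i$ and $j$, with words $\bs X$ and $\bar{\bs X}$. Using Lemma~\ref{lem:pool}(b) for the first two bounds, we get
\begin{align}
\PP[\mcl E,\ \bs X=\bs x]&\le\frac2{|\T^n(Q_i)|},\label{eq:c1}\\
\PP[\mcl E,\ \text{distinct triples},\ \bs X=\bs x,\ \bar{\bs X}=\bar{\bs x}]&\le\frac{16n^2}{|\T^n(Q_i)|\,|\T^n(Q_j)|},\label{eq:c2}\\
\PP[\mcl E,\ \text{equal triples}]&\le\frac2{\mu_j}.
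\end{align}
By \eqref{eq:cond} and \eqref{eq:mu}, the probability that $\mcl E$ occurs and a given class-$i$ candidate is deleted is at most
\begin{align}
\sum_{j\le i}2M_j\Big(16n^2\beta_{ij}+\frac2{\mu_j}\Big)\le32n^2\zeta_ne^{-n\delta}+4N_kn^4e^{-\sqrt n}=:\xi_n .
\end{align}
By Markov's inequality, the attempt fails in the third step with probability at most $2N_k\xi_n\to0$. With Lemma~\ref{lem:pool}(c), it succeeds with probability at least $1/2$ for large $n$. Conditioning on success therefore multiplies probabilities by at most $2$.

A message of type $P_i$ is assigned to a given retained position with probability at most $1/M_i$. Summing \eqref{eq:c1} over the $2M_i$ positions gives the first bound in \eqref{eq:law}. For two messages, the number of ordered pairs of positions times the assignment probability is at most $4$ if $i\ne j$. If $i=j$, then $M_i\ge2$ and it is at most $2M_i(2M_i-1)/(M_i(M_i-1))\le6$. Summing \eqref{eq:c2} gives the second bound, since $2\cdot6\cdot16=192$.\hfill$\square$

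\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Given Lemma~\ref{lem:code}, we use the truncated union bound as in \cite{ssg,mg}. The average error probability of a message $\bs v\in\T^k(P_i)$ is at most
\begin{align}\label{eq:rcu}
\sum_{\bs x,\bs y}W^n(\bs y|\bs x)\min\Big\{\PP[\bs X_{\bs v}=\bs x],\ \sum_{\bar{\bs v}\ne\bs v}\sum_{\bar{\bs x}}\PP[\bs X_{\bs v}=\bs x,\bs X_{\bar{\bs v}}=\bar{\bs x}]\Big\}.
\end{align}
The innermost sum is over the words $\bar{\bs x}$ that give $\bar{\bs v}$ a metric at least that of $\bs v$. If $\bar{\bs v}$ has type $P_j$, then by \eqref{eq:dist} a term vanishes unless the joint type $P$ of $(\bs x,\bar{\bs x},\bs y)$ lies in $\Gamma'_{ij}$. For given $(\bs x,\bs y)$, the fraction of $\T^n(Q_j)$ that produces $P$ is at most $(n+1)^{|\mcl X|}e^{-nI_P(\bar X;X,Y)}$. By \eqref{eq:law} and the subadditivity of $\min\{1,\cdot\}$, \eqref{eq:rcu} is at most a polynomial in $n$ times
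\begin{align}
\sum_j\ \sum_{\text{types }P\in\Gamma'_{ij}}e^{-n|I_P(\bar X;X,Y)-R_j|^+}\sum_{(\bs x,\bs y)\in\T^n(P_{XY})}\frac{W^n(\bs y|\bs x)}{|\T^n(Q_i)|}.
\end{align}
The last sum is at most $e^{-nD(P_{XY}\|Q_i\times W)}$, and there are polynomially many types. Multiplying by $P^k(\T^k(P_i))\,\dot\le\,e^{-nF(R_i)}$ and summing over $i$ gives \eqref{eq:main}.\hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:ceiling}.}
Fix a sequence of metrics and of parameters satisfying \eqref{eq:cond}. Choose $i=i(n)$ with $R_i\to R$. Pass to a subsequence that realizes $\limsup_n\min_{i,j}\Ergv^{(ij)}$ and along which $Q_i$ converges, say to $Q$. Put
\begin{align}
D_Q(R)=\min\big\{\E_\Lambda[d_W]:\ \Lambda_X=\Lambda_{\bar X}=Q,\ I(\Lambda)\le R\big\}.
\end{align}
We first show that $\limsup\Ergv^{(ii)}\le F(R)+D_Q(R)$.

By convexity there is a symmetric minimizer. Mixing it with a small multiple of $Q\times Q$ gives a symmetric $\Lambda$ with $I(\Lambda)<R$ and with $\E_\Lambda[d_W]$ arbitrarily close to $D_Q(R)$. Its diagonal is positive on the support of $Q$. Round the off-diagonal entries down to multiples of $1/n$, and choose the diagonal to make the marginals $Q_i$. For large $n$ this gives symmetric joint types $\Lambda_n\to\Lambda$. If $d(\Lambda_n)\le\Delta_i$, then $M_i\beta_{ii}\ge e^{n(R-I(\Lambda))-o(n)}$, which contradicts \eqref{eq:cond}. So $d(\Lambda_n)>\Delta_i$ for large $n$.

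Extend $\Lambda_n$ to a joint type $P$ whose conditional law approximates $e^{d_W(x,\bar x)}\sqrt{W(y|x)W(y|\bar x)}$. Do so without enlarging the support, and with the same rounding at $(x,\bar x)$ and $(\bar x,x)$. Then $P_{XY}=P_{\bar XY}$, so $P\in\Gamma_{ii}$ for every metric. Since $I(\Lambda_n)\le R_i$ for large $n$, \eqref{eq:chain} gives
\begin{align}
\Phi_{ii}(P)\le F(R_i)+\E_P\Big[\log\frac{P(Y|X,\bar X)}{W(Y|X)}\Big]\longrightarrow F(R)+\E_\Lambda[d_W].
\end{align}
The limit uses $\E_P[\log W(Y|X)]=\E_P[\log W(Y|\bar X)]$. This proves the first claim.

As $R>0$, Lagrange duality gives
\begin{align}\label{eq:lagr}
D_Q(R)=\sup_{\rho>0}\Big\{\min_{\Lambda_X=\Lambda_{\bar X}=Q}\big(\E_\Lambda[d_W]+\rho I(\Lambda)\big)-\rho R\Big\}.
\end{align}
It remains to bound the inner minimum by $\max_{Q'}\Ex(\rho,Q')$. This comparison is classical \cite{ck}, and we include a proof. Let $Q'$ maximize $\Ex(\rho,Q')-2\rho D(Q\|Q')$ over the distributions on the support of $Q$. The maximizer is interior. Its stationarity conditions say that $\Lambda(x,\bar x)\propto Q'(x)Q'(\bar x)e^{-d_W(x,\bar x)/\rho}$ has both marginals equal to $Q$. For this $\Lambda$,
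\begin{align}
\E_\Lambda[d_W]+\rho I(\Lambda)=\Ex(\rho,Q')-2\rho D(Q\|Q')\le\Ex(\rho,Q').
\end{align}
Substituting in \eqref{eq:lagr} proves \eqref{eq:ceiling}.\hfill$\square$

\end{document}
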